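# Semiparametric Monotone Binary Regression under Weak and Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the logistic model with linear predictor $\beta^TX+\psi(Z)$, $\psi$ nondecreasing, when the controls $X$ may be nearly or exactly a function of $Z$. We assume bounded covariates, a twice continuously differentiable $\psi$ with positive derivative, and a smooth regression of $X$ on $Z$ with bounded standardized residuals. The efficient information for $\beta$ may be arbitrarily small, or zero. We show that the profile log-likelihood contains an explicit deterministic term of order $n^{1/3}$ that rewards steep functions $\psi$. This yields a necessary and sufficient condition for the likelihood ratio statistic to be asymptotically $\chi^2$. It also shows that the maximum likelihood estimator can be inconsistent while the total information diverges. If $\beta$ is only known to lie in a bounded identified set, likelihood ratio confidence sets shrink to a single point of that set. When this point is interior, the estimator is asymptotically normal around it at rate $n^{-1/6}$, and the likelihood ratio there converges to $\rho\chi^2_d$ for a universal $\rho\in(0,1/2]$. Finally, we give an efficient score test without tuning parameters that is valid whenever the total information in every direction grows faster than $(\log n)^2$.

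**Keywords:** convex minorants, likelihood ratio statistic, partial identification, profile likelihood, weak identification.

## 1 INTRODUCTION

Let $\Delta$ be a binary outcome, $Z$ a real covariate whose effect is known to be monotone, and $X$ a $d$-dimensional vector of controls. With $h(u)=e^u/(1+e^u)$, consider the model

$$\mu(X,Z)=P(\Delta=1\mid X,Z)=h(\beta^TX+\psi(Z)),\qquad\psi\text{ nondecreasing}.\tag{1.1}$$

Banerjee, Mukherjee and Mishra (2009) showed that inference in (1.1) needs neither smoothing nor the estimation of nuisance constants. The likelihood ratio statistic for $\beta$ is asymptotically $\chi^2_d$. The statistic for a value of $\psi$ or $\mu$ converges to the pivot $\mathbb D$ of Banerjee and Wellner (2001).

These results, like those of Huang (1996) and Murphy and van der Vaart (1997) for current status data, require a fixed positive definite efficient information. In other words, $X$ must keep a fixed amount of variation given $Z$. Yet controls are included precisely because they move with $Z$, and some, such as a seasonal term beside a monotone time trend, are exact functions of it. Monotonicity then only confines $\beta$ to a set, much as in Manski and Tamer (2002).

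One might expect the likelihood ratio to cope. Under suitable conditions, parametric and sieve profile likelihoods are flat on the identified set up to bounded fluctuations, and this is the basis of inference in Chen, Tamer and Torgovitsky (2011) and Chen, Christensen and Tamer (2018). We show that a shape-constrained likelihood behaves quite differently.

Let $m$ be the weighted regression of $X$ on $Z$, let $I_n$ be the efficient information per observation, and put $\psi_t=\psi_0-t^Tm$. Under the smoothness and boundedness conditions of Section 3, and on the range of $t$ specified there, the profile log-likelihood at $\beta_0+t$ is

$$\text{constant}-\frac n2\,t^TI_nt+\kappa\,n^{1/3}\int\{C(z)\,\psi_t'(z)^2\}^{1/3}dz+O_p(n^{1/6}).\tag{1.2}$$

Here $C$ is the local information for $\psi$, and $\kappa\approx0.996$ is universal. The integral arises because a steeper function leaves the isotonic fit more room to follow the noise. Under the same conditions, our conclusions are as follows.

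First, we determine exactly when the $\chi^2$ limit holds. For a scalar control that trends with $Z$, it is lost when the total information $nI_n$ falls to order $n^{2/3}$. Consistency of the maximum likelihood estimator (MLE) is lost at order $n^{1/3}$.

Second, when $I_n=0$ and the identified set is bounded, the likelihood ratio confidence set shrinks to the maximizer of the integral in (1.2). The method thus reports a precise answer to a question that the data cannot settle. When the maximizer of the deterministic part of (1.2) is bounded and interior, we find the limit law of the MLE for every size of $I_n$.

Third, in this interior case the pivot $\mathbb D$ remains valid for $\mu(m(z_0),z_0)$, even if both $\hat\beta$ and $\hat\psi$ are inconsistent. Away from the curve $x=m(z)$, coverage can tend to zero.

Fourth, removing a linear trend from $X$ within each level set of the isotonic fit gives an efficient score test with no tuning parameter. It is valid once $n\lambda_{\min}(I_n)\gg(\log n)^2$.

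Several earlier results are close to ours. For fixed positive information, Cheng and Kosorok (2008) bound the remainder in the quadratic expansion of the profile likelihood. Song, Kosorok and Fine (2009) and Lee (2024) construct tests for semiparametric models in which identification fails. Meyer and Woodroofe (2000) study the degrees of freedom of isotonic regression, which are of order $n^{1/3}$. Our main technical object is the gap between a cumulative sum diagram and its convex minorant. Central limit theorems for its integral, at a fixed function and without a parametric component, are due to Durot and Tocquet (2003) and Kulikov and Lopuhaä (2008). To our knowledge, (1.2) and its consequences are new.

Section 2 defines the statistics, Section 3 states the results, and the proofs are in the Appendix (Section 4).

## 2 PROFILE LIKELIHOODS AND LIKELIHOOD RATIOS

Let $(\Delta_i,X_i,Z_i)$, $i\le n$, be i.i.d. with true parameter $(\beta_0,\psi_0)$, labelled so that $0<Z_1<\dots<Z_n<1$. Let $l_n(\beta,\psi)$ be the conditional log-likelihood of the responses. We maximize over all $\beta\in\mathbb R^d$ and all nondecreasing $\psi$ with values in $[-\infty,\infty]$.

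### 2.1 The Statistic for $\beta$ and the Profile Score

Put

$$p_n(t)=\max_\psi l_n(\beta_0+t,\psi),\qquad\mathrm{lrtbeta}_n(\beta_0+t)=2\{\sup p_n-p_n(t)\}.$$

Let $\hat\psi_t$ be the maximizer at $t$, with fitted probabilities $\hat\mu_i$ and residuals $r_i=\Delta_i-\hat\mu_i$. A *block* is a maximal set of indices on which $\hat\psi_t$ is constant. Let $e_1<\dots<e_{K(t)}$ be the largest $Z$ values of the blocks, and $e_0=0$. We take $\hat\psi_t$ to be constant on each $(e_{k-1},e_k]$. The Kuhn–Tucker conditions are

$$R_t(z):=\sum_{Z_i\le z}r_i\ge0,\qquad R_t(e_k)=0\quad\text{for all }k.\tag{2.1}$$

The function $p_n$ is finite and concave. At $t$ it is touched from below by the smooth function $l_n(\beta_0+\cdot\,,\hat\psi_t)$. Hence it is differentiable, with gradient $S_n(t)=\sum_iX_ir_i$.

### 2.2 The Statistic for the Regression Function

For $x\in\mathbb R^d$ and $z_0\in(0,1)$, let $\mathrm{lrtmu}_n(x,z_0)$ be twice the decrease in $\sup l_n$ caused by the true constraint

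$$\beta^Tx+\psi(z_0)=\beta_0^Tx+\psi_0(z_0).$$

The choice $x=0$ gives the statistic for $\psi(z_0)$.

### 2.3 A Detrended Score Statistic

To test $\beta=\beta_0$, compute the fit at $t=0$ and put $\hat w_i=\hat\mu_i(1-\hat\mu_i)$. On each block with a finite level, regress $X_i$ on $(1,Z_i)$ with weights $\hat w_i$, and call the residuals $\tilde X_i$. On the other blocks set $\tilde X_i=0$. Define

$$\mathrm{sc}_n(\beta_0)=\Big(\sum_i\tilde X_ir_i\Big)^T\Big(\sum_i\hat w_i\tilde X_i\tilde X_i^T\Big)^{-1}\Big(\sum_i\tilde X_ir_i\Big).\tag{2.2}$$

## 3 ASYMPTOTIC RESULTS

The parameter $(\beta_0,\psi_0)$ and the dimension $d$ are fixed. The law of $(X,Z)$ may depend on $n$. Let $f_n$ be the density of $Z$, and let $w=\mu(1-\mu)$ at the true parameter. Define

$$C_n(z)=f_n(z)E(w\mid Z=z),\qquad m_n(z)=\frac{E(wX\mid Z=z)}{E(w\mid Z=z)},$$

$$V=X-m_n(Z),\qquad I_n=E(wVV^T).$$

Thus $m_n$ is the least favorable direction, $V(\Delta-\mu)$ the efficient score and $I_n$ the efficient information. Throughout, we assume the following for a constant $M_0$.

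**(A.1)** $\psi_0$ is twice continuously differentiable on $[0,1]$, with $\psi_0'>0$.

**(A.2)** $|X|\le M_0$, and $1/M_0\le f_n\le M_0$ on $[0,1]$.

**(A.3)** $C_n$ is once and $m_n$ twice continuously differentiable, with $|C_n'|,|m_n'|,|m_n''|\le M_0$.

**(A.4)** Almost surely, $(a^TV)^2\le M_0\,a^TI_na$ for all $a\in\mathbb R^d$.

**(A.5)** The smallest eigenvalue of $I_n+\int_0^1m_n'm_n'^T$ is at least $1/M_0$.

**Remarks:** No lower bound is placed on $I_n$. Condition (A.4) says that the standardized residual is bounded. Condition (A.5) holds if the eigenvalues of $\mathrm{Var}(X)$ stay away from zero. We use one more derivative than Banerjee, Mukherjee and Mishra (2009), and we do not bound the parameter space.

Let $W$ be two-sided standard Brownian motion and $Y_\sigma(u)=W(u)+\sigma u^2/2$ for $\sigma>0$. Let $\mathcal G_\sigma$ be the difference between $Y_\sigma$ and its greatest convex minorant (GCM). This is a stationary process. Our two universal constants are

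$$\kappa=E\max_u\{W(u)-u^2/2\},\qquad\rho=\frac9{2\kappa}\int_{\mathbb R}\mathrm{Cov}(\mathcal G_1(0),\mathcal G_1(u))\,du.$$

Janson, Louchard and Martin-Löf (2010) give $\kappa=0.99619\ldots$.

**Lemma 3.1** *We have $E\mathcal G_\sigma(0)=\frac23\kappa\sigma^{-1/3}$ and $0<\rho\le1/2$.*

Put $\psi_t=\psi_0-t^Tm_n$ and $\mathcal T_n=\{t:\psi_t'\ge0\}$. When $I_n=0$, the identified set for $\beta$ is $\beta_0+\mathcal T_n$. For $t\in\mathcal T_n$ define

$$\Omega_n(t)=\int_0^1C_n^{1/3}(\psi_t')^{2/3},\qquad Q_n(t)=\kappa n^{1/3}\Omega_n(t)-\frac n2t^TI_nt,\tag{3.1}$$

and put $Q_n=-\infty$ elsewhere. By (A.5), $Q_n$ is strictly concave on $\mathcal T_n$. Its maximizer, when there is one, is denoted by $t_n^*$.

A deterministic sequence $t_n$ is *regular* if, for some $A$ and all large $n$,

$$|t_n|\le A,\qquad\min_z\psi_{t_n}'(z)\ge1/A,\qquad t_n^TI_nt_n\le An^{-2/3}.\tag{3.2}$$

For $t_n^*$ the third condition follows from the first, after enlarging $A$, because $Q_n(t_n^*)\ge0$. If $n^{2/3}\lambda_{\min}(I_n)\to\infty$, then $t_n^*$ exists, tends to zero and is regular.

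**Theorem 3.1** *Assume (A.1)–(A.5). Let $0\le c_n=o(n^{1/3})$ and $\mathcal S_n=\{\beta:\mathrm{lrtbeta}_n(\beta)\le c_n\}$.*

*(a) For every regular sequence $t_n$,*

$$p_n(t_n)-p_n(0)=Q_n(t_n)-Q_n(0)+O_p(n^{1/6}).$$

*(b) If $t_n^*$ exists and is bounded, then an MLE $\hat\beta_n$ exists with probability tending to one, and*

$$\sup_{\beta\in\mathcal S_n}|\beta-\beta_0-t_n^*|\to_p0.$$

*(c) Suppose that $n^{2/3}I_n\to0$, that $m_n'\to m'$ uniformly, and that $a^Tm'\le0$ for some $a\ne0$. Then $\mathcal S_n$ is disjoint from any fixed bounded set with probability tending to one.*

For a fixed design with $I_n=0$, part (b) applies if the identified set is bounded and part (c) if it is not. No critical value of smaller order than $n^{1/3}$ changes either conclusion.

To describe the fluctuations, let

$$J_n(t)=\frac{2\kappa}9\int_0^1C_n^{1/3}(\psi_t')^{-4/3}m_n'm_n'^T,\qquad H_n(t)=nI_n+n^{1/3}J_n(t),$$

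$$\Gamma_n(t)=H_n(t)^{-1/2}\{nI_n+\rho n^{1/3}J_n(t)\}H_n(t)^{-1/2},\qquad a_n=\int_0^1(C_n/\psi_0')^{1/3}m_n'.$$

Note that $H_n=-\nabla^2Q_n$ and $\nabla Q_n(0)=-\frac23\kappa n^{1/3}a_n$. The eigenvalues of $\Gamma_n$ lie in $[\rho,1]$.

**Theorem 3.2** *Assume (A.1)–(A.5).*

*(a) If $t_n^*$ is regular, then $\hat u_n=H_n(t_n^*)^{1/2}(\hat\beta_n-\beta_0-t_n^*)$ satisfies*

$$\Gamma_n(t_n^*)^{-1/2}\hat u_n\to_dN(0,\mathrm{Id}),\qquad\mathrm{lrtbeta}_n(\beta_0+t_n^*)=|\hat u_n|^2+o_p(1).$$

*If also $n^{2/3}I_n\to0$, the last statistic converges in distribution to $\rho\chi_d^2$.*

*(b) Let $\delta_n=H_n(0)^{-1/2}\nabla Q_n(0)$. If $|\delta_n|\to\infty$, then $\mathrm{lrtbeta}_n(\beta_0)\to_p\infty$. If $\delta_n\to\delta$ and $\Gamma_n(0)\to\Gamma$, then $\mathrm{lrtbeta}_n(\beta_0)\to_d|N(\delta,\Gamma)|^2$.*

*(c) We have $\mathrm{lrtbeta}_n(\beta_0)\to_d\chi_d^2$ if and only if*

$$n^{2/3}\lambda_{\min}(I_n)\to\infty\qquad\text{and}\qquad a_n^TI_n^{-1}a_n=o(n^{1/3}).$$

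We next turn to the regression function. Recall that $\mathbb D=\int\{g^2-(g^0)^2\}$. Here $g$ is the slope of the GCM of $Y_\sigma$. The function $g^0$ is obtained by taking the slopes of the GCMs on the two half-lines separately, and truncating them to be nonpositive on the left and nonnegative on the right. By Brownian scaling, the law of $\mathbb D$ does not depend on $\sigma$.

**Theorem 3.3** *Assume (A.1)–(A.5) and that $t_n^*$ is regular. Fix $z_0\in(0,1)$, let $x_n$ be deterministic, and put*

$$v_n=x_n-m_n(z_0),\qquad b_n=|v_n^Tt_n^*|,\qquad s_n=|H_n(t_n^*)^{-1/2}v_n|.$$

*(a) If $b_n+s_n=o(n^{-1/3})$, then $\mathrm{lrtmu}_n(x_n,z_0)\to_d\mathbb D$. In particular, this holds for $x_n=m_n(z_0)$.*

*(b) If $b_n/(n^{-1/3}+s_n)\to\infty$, then $\mathrm{lrtmu}_n(x_n,z_0)\to_p\infty$.*

The last theorem shows that, over most of the weakly identified range, the failure of the test for $\beta$ is avoidable.

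**Theorem 3.4** *Assume (A.1)–(A.5) and $n\lambda_{\min}(I_n)/(\log n)^2\to\infty$. Then*

$$\mathrm{sc}_n(\beta_0)=\Big|(nI_n)^{-1/2}\sum_iV_i\{\Delta_i-\mu(X_i,Z_i)\}\Big|^2+o_p(1)\to_d\chi_d^2.$$

**Construction of confidence sets:** Inverting (2.2) with $\chi^2_d$ quantiles therefore gives asymptotically exact coverage. The statistic is equivalent to the efficient score statistic computed with $\psi_0$, $m_n$ and $I_n$ known. By Le Cam's third lemma, its noncentrality is $|u|^2$ under the alternatives $(\beta_0+t,\psi_t)$ with $t=(nI_n)^{-1/2}u$.

**A weakly identified example:** Let $Z$ be uniform and $X=Z+\tau_n\tilde V$, where $0<\tau_n\le1$ and $\tilde V$ is bounded, standardized and independent of $Z$. Take $\beta_0=0$ and $\psi_0(z)=z$. Put $i_0=\int_0^1h'$ and $a_0=\int_0^1(h')^{1/3}$. Then $I_n=i_0\tau_n^2$, and $t_n^*$ is the negative root of

$$-t(1-t)^{1/3}=\frac{2\kappa a_0}{3i_0n^{2/3}\tau_n^2}.$$

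The theorems give the following, with $0<c<\infty$.

| Residual scale | Behavior |
|---|---|
| $\tau_n\gg n^{-1/6}$ | The statistics for $\beta$ and $\psi(z_0)$ converge to $\chi_1^2$ and $\mathbb D$. |
| $\tau_n\sim cn^{-1/6}$ | The statistic for $\beta$ converges to a $\chi^2_1$ law with noncentrality $4\kappa^2a_0^2/(9c^2i_0)$. |
| $n^{-1/3}\ll\tau_n\ll n^{-1/6}$ | $\hat\beta_n$ is consistent, but both statistics diverge. |
| $\tau_n\sim cn^{-1/3}$ | $\hat\beta_n$ converges to a negative constant. |
| $\tau_n\ll n^{-1/3}$ | The confidence set for $\beta$ leaves every bounded set. |

The test (2.2) is valid for all $\tau_n\gg n^{-1/2}\log n$.

**A partially identified example:** Let $Z$ be uniform, $X=(Z-\frac12)^2$ and $P(\Delta=1\mid Z)=h(Z-\frac12)$. Every $\beta\in[-1,1]$ is compatible with this law. By symmetry, the integral in (3.1) is largest at $\beta=0$. Hence $n^{1/6}\hat\beta_n$ has a centered normal limit, and the likelihood ratio test rejects every other point of $[-1,1]$ with probability tending to one. The likelihood ratio interval for $P(\Delta=1\mid Z=z_0)$ remains asymptotically exact.

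**Scope:** Our results are for the logit link. When $t_n^*$ is bounded but approaches the boundary of $\mathcal T_n$, we prove Theorem 3.1(b) but no limit law for the MLE.

## 4 APPENDIX

Fix a large $A$, and let $\mathcal A$ be the convex set of all $t$ satisfying (3.2). Constants, including those implied by $\lesssim$, may depend on $A$, $M_0$, $d$ and $(\beta_0,\psi_0)$. Put

$$\ell=(\log n/n)^{1/3},\qquad\text{so that}\qquad n\ell^3=\log n,\qquad(n\ell\log n)^{1/2}=n\ell^2.$$

Write $\eta_i=\beta_0^TX_i+\psi_0(Z_i)$, $\mu_i=h(\eta_i)$, $w_i=h'(\eta_i)$ and $\epsilon_i=\Delta_i-\mu_i$. The $w_i$ are bounded below by a constant $w_*>0$.

By (A.4), $V_i=I_n^{1/2}U_i$, where $U_i$ is bounded, $E(wU\mid Z)=0$, and $\Pi_n=E(wUU^T)$ is the projection on the range of $I_n$. Put $\xi_n=n^{-1/2}\sum_iU_i\epsilon_i$.

The fit at $t$ satisfies $\hat\mu_i=h(\eta_i+y_i)$, where

$$y_i=t^TV_i+(\hat\psi_t-\psi_t)(Z_i).$$

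For $t\in\mathcal A$ we have $|I_n^{1/2}t|\lesssim n^{-1/3}$, and so $|t^TV_i|\lesssim n^{-1/3}$.

### 4.1 Bounds on the Isotonic Fit

Hoeffding's inequality (given the $Z_i$), Bernstein's inequality and union bounds give an event $\mathcal E_n$, of probability tending to one, on which the following hold. For every set $B$ of $N$ consecutive indices,

$$\Big|\sum_B\epsilon_i\Big|+\Big|\sum_Bw_iU_i\Big|\lesssim(N\log n)^{1/2}.\tag{4.1}$$

For every interval $J\subset[0,1]$,

$$\Big|\sum_{Z_i\in J}1-n\int_Jf_n\Big|+\Big|\sum_{Z_i\in J}w_i-n\int_JC_n\Big|\lesssim(n|J|\log n)^{1/2}+\log n.\tag{4.2}$$

**Lemma 4.1** *Let $i_*=\min(i,n+1-i)$. On $\mathcal E_n$, uniformly in $t\in\mathcal A$:*

*(i) $\min(1,|y_i|)\lesssim\ell+(\log n/i_*)^{1/2}$.*

*(ii) Each block $B$ has $N_B\lesssim n\ell$ points and length $e_k-e_{k-1}\lesssim\ell$, and $\min(1,|y_i|)\lesssim(\log n/N_B)^{1/2}$ on $B$.*

*(iii) $0\le R_t\lesssim n\ell^2$.*

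*Moreover, (iv) $\sup_{t\in\mathcal A}K(t)=O_p(n\ell^2)$.*

**Proof:** (i) Let $j$ be the first index in the block of $i$, and let $k=\min(n,i+\lceil n\ell\rceil)$. For $j\le p\le k$ we have $\hat\psi_t(Z_p)\ge\hat\psi_t(Z_i)$ and $\psi_t(Z_p)\le\psi_t(Z_i)+O(\ell)$. Hence $y_p\ge y_i-c\ell$. By (2.1), $\sum_{p=j}^kr_p\ge0$. If $y_i>c\ell$, it follows that

$$(k-j+1)\min(1,y_i-c\ell)\lesssim\sum_{p=j}^k(\hat\mu_p-\mu_p)\le\sum_{p=j}^k\epsilon_p\lesssim\{(k-j+1)\log n\}^{1/2}.$$

Since $k-j+1\ge\min(n\ell,i_*)$, this bounds $y_i$ from above. The lower bound is symmetric.

(ii) By (i), $|\hat\psi_t-\psi_t|\lesssim\ell$ at every $Z_i$ with $i_*\ge n\ell$. As $\psi_t'\ge1/A$, two such points in one block are $O(\ell)$ apart. With (4.2), this gives the bounds on size and length. A block contains an index with $i_*\ge N_B/2$, and $y_i$ varies by $O(\ell)$ over a block of finite level. Since $\ell\lesssim(\log n/N_B)^{1/2}$, the last claim follows from (i).

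(iii) The value $R_t(z)$ is a sum of residuals over an initial part of a block. Apply (4.1) and (ii).

(iv) We bound the probability of a jump at a given index, as do Meyer and Woodroofe (2000) and Dai, Song, Barber and Raskutti (2020). Let $\theta_i=c\{\ell+(\log n/i_*)^{1/2}\}$, with $c$ so large that $|\hat\mu_p-\mu_p|\le\theta_i$ whenever $|p-i|\le i_*/2$. Note that $\theta_i^{-2}\le i_*/2$. If $\mathcal E_n$ occurs and a block ends at $i$, then (2.1) gives

$$\sum_{p=i+1}^{i+k}(\epsilon_p+\theta_i)\ge0\quad\text{and}\quad\sum_{p=i-k+1}^i(-\epsilon_p+\theta_i)\ge0\qquad\text{for all }k\le\theta_i^{-2}.$$

These two events do not involve $t$, and they are independent given the covariates. We show that each has conditional probability $O(\theta_i)$. We may assume $\theta=\theta_i\le w_*/8$.

Let $\Sigma_k$ be either walk, let $b=w_*/(8\theta)$, and let $\phi(x)=(x+1)(2b+3-x)$. Stop at the time $T$ when the walk first leaves $[0,b]$, or at $\lfloor\theta^{-2}\rfloor$ if that is earlier. Before $T$, the expected increment of $\phi(\Sigma_k)$ is at most $(2b+2)\theta-w_*\le-w_*/2$. Therefore

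$$E\{\phi(\Sigma_T)+w_*T/2\}\le2b+3.$$

The variable in braces is nonnegative. On the event in question, either $\Sigma_T\in(b,b+2]$ or $T=\lfloor\theta^{-2}\rfloor$, so this variable is at least a constant times $\theta^{-2}$. Markov's inequality gives the bound $O(\theta)$. Finally, $\sum_i\theta_i^2\lesssim n\ell^2$. □

### 4.2 The Gap Process

For a function $Y$ and $a\le z\le b$ with $a<b$, write

$$[Y]_{a,b}(z)=Y(z)-Y(a)-\frac{z-a}{b-a}\{Y(b)-Y(a)\}.$$

Let $\mathrm{gap}_LY(z)$ be its supremum over such $a,b\in[z-L,z+L]$. Adding an affine function to $Y$ leaves this unchanged. Adding any function changes it by at most the oscillation of that function on $[z-L,z+L]$.

We have $\mathcal G_\sigma=\mathrm{gap}_\infty Y_\sigma$ and

$$[Y_\sigma]_{a,b}(u)=[W]_{a,b}(u)-\sigma(u-a)(b-u)/2.\tag{4.3}$$

Hence the processes $\mathcal G_\sigma$ are jointly stationary, convex in $(W,\sigma)$, and nonincreasing in $\sigma$. By scaling, $\mathcal G_\sigma(\cdot)=_d\sigma^{-1/3}\mathcal G_1(\sigma^{2/3}\cdot)$.

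Fix $\sigma_0>0$ and $L\ge1$. Outside an event of probability at most $c\,e^{-L^3/c}$, we have $|W(u)|\le\sigma_0\max(u^2,L^2)/20$ for all $u$. In that case, for every $\sigma\ge\sigma_0$, the minimizers of $Y_\sigma(u)\mp\sigma Lu/2$ lie in $(0,L)$ and $(-L,0)$ respectively. Both are contact points of $Y_\sigma$ with its GCM. So the linear piece of the GCM containing $0$ lies in $[-L,L]$, and $\mathcal G_\sigma(0)=\mathrm{gap}_LY_\sigma(0)\le\sigma_0L^2$.

It follows that $\mathcal G_\sigma(0)$ and the length of this piece have all moments, and that

$$E\sup_{\sigma\ge\sigma_0}|\mathcal G_\sigma(0)-\mathrm{gap}_LY_\sigma(0)|^2\le c\,e^{-L^3/c}.\tag{4.4}$$

Since $W$ has independent increments, also

$$|\mathrm{Cov}(\mathcal G_\sigma(0),\mathcal G_{\sigma'}(u))|\le c\,e^{-|u|^3/c},\qquad\sigma,\sigma'\ge\sigma_0.\tag{4.5}$$

This covariance is continuous in $(\sigma,\sigma')$, by domination by $\mathcal G_{\sigma_0}$.

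**Proof of Lemma 3.1:** Let $\Phi$ be the GCM of $Y_1$ and $g$ its slope. Then $\Phi(0)=-\mathcal G_1(0)$, $E\min\Phi=-\kappa$, and

$$\Phi(0)-\min\Phi=\int_0^\infty g_-+\int_{-\infty}^0g_+.$$

As $g(u)-u$ is stationary, taking expectations gives $\kappa-E\mathcal G_1(0)=Eg(0)^2/2$. By the switching relation, $|g(0)|=_d|\operatorname{argmin}Y_1|$. Differentiating $E\min Y_\sigma=-\kappa\sigma^{-1/3}$ at $\sigma=1$ gives $E(\operatorname{argmin}Y_1)^2=2\kappa/3$, an identity of Groeneboom (2011). Thus $E\mathcal G_1(0)=2\kappa/3$, and scaling gives the first claim.

Let $F_T=\int_0^T\mathcal G_1$. By (4.5), $\mathrm{Var}(F_T)/T\to2\kappa\rho/9$.

To see that $\rho>0$, put $\chi_u=W(u+1)-W(u)$. Given the part of $W$ independent of $\chi_u$, the variable $\mathcal G_1(v)$ is a nonnegative convex function of $\chi_u$. For $v<u$ it tends to infinity as $\chi_u\to-\infty$, so it is not affine. Gaussian integration by parts shows that $\mathrm{Cov}(\mathcal G_1(v),\chi_u^2)$ is nonnegative, and positive for $v<u$. By stationarity, $\mathrm{Cov}(F_T,\int_0^T\chi_u^2\,du)\gtrsim T$. The second variable has variance $O(T)$, so $\mathrm{Var}(F_T)\gtrsim T$.

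For the upper bound, let $DF_T$ be the Malliavin derivative of $F_T$. The Wiener chaos expansion gives

$$\mathrm{Var}(F_T)\le\tfrac12E\|DF_T\|_2^2+\tfrac12\|E\,DF_T\|_2^2.$$

Let $(a_u,b_u)$ be the linear piece of $\Phi$ containing $u$. The derivative of a Gaussian supremum is that of its maximizing term, so

$$D\mathcal G_1(u)=1_{(a_u,u)}-\frac{u-a_u}{b_u-a_u}1_{(a_u,b_u)}.$$

Integrate over $u$ and put $q(v)=(a_v+b_v)/2-v$. We find that $DF_T=q1_{[0,T]}$, apart from an error on the two end pieces whose squared norm has bounded mean. The process $q$ is stationary, and centered by reflection symmetry. Hence $2\kappa\rho/9\le Eq(0)^2/2$.

The stationary processes $q(v)^2$ and $(v-a_v)(b_v-v)/2$ have the same integral over each piece, and therefore the same mean. By (4.3), that mean is $-\partial_\sigma E\mathcal G_\sigma(0)|_{\sigma=1}=2\kappa/9$. So $\rho\le1/2$. □

### 4.3 Expansion of the Profile Score

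**Proposition 4.1** *On a suitable probability space, uniformly in $t\in\mathcal A$,*

$$S_n(t)=\nabla Q_n(t)+(nI_n)^{1/2}\{\xi_n+o_p(1)\}+n^{1/6}\{N_n(t)+o_p(1)\},\tag{4.6}$$

*where $\sup_{t\in\mathcal A}E|N_n(t)|^2=O(1)$. For deterministic $t_n,t_n'\in\mathcal A$:*

*(i) If $t_n-t_n'\to0$, then $E|N_n(t_n)-N_n(t_n')|^2\to0$.*

*(ii) Along any subsequence on which $\Pi_n\to\Pi$ and $J_n(t_n)\to J$, the vectors $\xi_n$ and $N_n(t_n)$ converge jointly to independent $N(0,\Pi)$ and $N(0,\rho J)$ vectors.*

**Proof:** Summation by parts gives

$$S_n(t)=I_n^{1/2}\sum_iU_ir_i-\int R_t\,m_n'.\tag{4.7}$$

*Step 1: the first term.* On $\mathcal E_n$, every block $B$ satisfies

$$\sum_BU_i(\hat\mu_i-\mu_i)=\sum_Bw_iU_iV_i^Tt+O(\log n).$$

This is trivial if $N_B\le c\log n$. Otherwise, for $c$ large, Lemma 4.1(ii) bounds both $y_i$ and $\hat\psi_t-\psi_t$ by $O((\log n/N_B)^{1/2})$ on $B$. The Taylor remainder $\sum_By_i^2$ is then $O(\log n)$. So is $\sum_Bw_iU_i(\hat\psi_t-\psi_t)(Z_i)$, by (4.1) and summation by parts, because $\hat\psi_t-\psi_t$ is monotone on $B$.

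Sum over the blocks, and use Lemma 4.1(iv) and $\sum_iw_iU_iU_i^T=n\Pi_n+O_p(n^{1/2})$. This gives

$$\sum_iU_ir_i=n^{1/2}\xi_n-nI_n^{1/2}t+o_p(n^{1/2}).\tag{4.8}$$

*Step 2: $R_t$ as a local gap.* Replace $Z$ by $\int_0^ZC_n$, which takes values in some interval $[0,\bar z]$. The statistics in this proposition are unchanged, as are $\Omega_n$ and $J_n$. The assumptions and (3.2) persist with other constants. In the new scale $C_n\equiv1$.

Let $L=c_1\ell$ with $c_1$ large, so that on $\mathcal E_n$ it exceeds all block lengths. Take $z\in[2L,\bar z-2L]$. The primitive $n\int\hat\psi_t$ is convex near $z$, and affine between consecutive $e_k$. By (2.1),

$$R_t(z)=\mathrm{gap}_L\Big(R_t+n\int\hat\psi_t\Big)(z).$$

Indeed, no chord gives more than $R_t(z)$, and the chord over the block of $z$ gives equality.

On $[z-L,z+L]$, the function $\hat\psi_t-\psi_t$ has supremum and total variation $O(\ell)$. For $a<b$ in this window, Taylor's formula, (4.1) and (4.2) therefore give

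$$\sum_{a<Z_i\le b}(\hat\mu_i-\mu_i)=n\int_a^b(\hat\psi_t-\psi_t)+O(\log n).$$

Put $D_n(z)=\sum_{Z_i\le z}\epsilon_i$. Expanding $\psi_t$ around $z$ costs a further $O(nL^3)$. We conclude that

$$R_t(z)=\mathrm{gap}_L\Big(D_n+\frac n2\psi_t'(z)(\cdot-z)^2\Big)(z)+O(\log n).$$

Let $F_n(t,D_n)$ be the integral of the gap on the right against $m_n'(z)\,dz$ over $[2L,\bar z-2L]$. By Lemma 4.1(iii), the omitted intervals contribute $O(\log n)$ to $\int R_tm_n'$. Hence

$$\int R_tm_n'=F_n(t,D_n)+O(\log n),\qquad|F_n(t,D)-F_n(t,D')|\lesssim\|D-D'\|_L,\tag{4.9}$$

where $\|D\|_L=\sup_{|a-b|\le2L}|D(b)-D(a)|$.

*Step 3: Gaussian approximation.* Suppose that $(\theta_i,Z_i)$, $i\le k\le n$, are i.i.d. with $|\theta_i|\le1$, $kE(\theta^2\mid Z)=O(n^{1/2})$ and $kE(\theta\mid Z)=O(1)$. Bernstein's inequality on a grid of mesh $1/n$ gives

$$\Big\|\sum_{i\le k}\theta_i1(Z_i\le\cdot)\Big\|_L=O_p(n^{1/12}\log n).\tag{4.10}$$

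Extend the unordered sample to an infinite i.i.d. sequence. Let $\tilde D_n$ be the analogue of $D_n$ for an independent Poisson($n$) sample size. The two samples differ in $O_p(n^{1/2})$ observations, so (4.10) bounds $\|D_n-\tilde D_n\|_L$.

We use the following theorem of Sakhanenko (1984). Let $\omega_j$ be independent and centered, with $\lambda E|\omega_j|^3e^{\lambda|\omega_j|}\le E\omega_j^2$. They can be coupled with independent centered normal variables $\omega_j'$ of the same variances so that, for an absolute $c>0$,

$$E\exp\Big(c\lambda\max_k\Big|\sum_{j\le k}(\omega_j-\omega_j')\Big|\Big)\le1+\lambda\Big(\sum_jE\omega_j^2\Big)^{1/2}.$$

The increments of $\tilde D_n$ over $n$ equal cells of $[0,\bar z]$ are independent and centered, with variance $\bar z$. They are dominated by Poisson variables of bounded mean, so the theorem applies with a fixed $\lambda$. Oscillations within cells are uniformly $O_p(\log n)$. We obtain a Brownian motion $W$ with

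$$\|D_n-n^{1/3}W(n^{1/3}\cdot)\|_L=O_p(n^{1/12}\log n).\tag{4.11}$$

Insert this in (4.9). If $c_1$ is large, (4.4) allows us to remove the truncation of the gap, uniformly in $t$. By Lemma 3.1,

$$-\int R_tm_n'=\kappa n^{1/3}\nabla\Omega_n(t)+n^{1/6}N_n(t)+o_p(n^{1/6}),$$

where

$$N_n(t)=-n^{1/6}\int_{2L}^{\bar z-2L}\Big\{\mathcal G_{\psi_t'(z)}(n^{1/3}z)-\tfrac23\kappa\,\psi_t'(z)^{-1/3}\Big\}m_n'(z)\,dz.$$

Together with (4.7) and (4.8), this proves (4.6). The moment bound follows from (4.5).

*Step 4: the limit of $N_n$.* By the Arzelà–Ascoli theorem, we may pass to a subsequence on which $\bar z$ converges, $m_n'\to m'$ and $\psi_{t_n}'\to\sigma$. Suppose $t_n-t_n'\to0$. By (4.5), scaling and dominated convergence, the variances of $N_n(t_n)$ and $N_n(t_n')$ and their cross-covariance all tend to

$$\frac{2\kappa\rho}9\int\sigma^{-4/3}m'm'^T=\rho J.$$

This proves (i).

In the variable $u=n^{1/3}z$, replace each gap by $\mathrm{gap}_{\log n}$. The error is negligible by (4.4). Divide the range into intervals of length $(\log n)^2$, separated by intervals of length $2\log n$. The separating intervals contribute variance $O(1/\log n)$. The long intervals contribute independent terms, whose third absolute moments sum to $O(n^{-1/6}(\log n)^6)$. Lyapunov's theorem gives $N_n(t_n)\to_dN(0,\rho J)$. It also gives $\xi_n\to_dN(0,\Pi)$.

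*Step 5: independence.* Fix $a\in\mathbb R^d$. Let $\Delta_i'$ have success probability $h(\eta_i+n^{-1/2}a^TU_i)$, and couple it with $\Delta_i$ through a common uniform variable. Because $E(wU\mid Z)=0$, the variables $\theta_i=\Delta_i'-\Delta_i$ satisfy the conditions of (4.10). By (4.9), replacing $\Delta_i$ by $\Delta_i'$ changes $F_n(t_n,D_n)$ by $o_p(n^{1/6})$.

Up to $o_p(1)$, the vector $N_n(t_n)$ is a fixed affine function of $n^{-1/6}F_n(t_n,D_n)$. That statistic therefore has the same limit law under the two models. Their log-likelihood ratio is $a^T\xi_n-a^T\Pi a/2+o_p(1)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), any joint limit $(\xi,N)$ satisfies

$$E\{\phi(N)e^{a^T\xi-a^T\Pi a/2}\}=E\phi(N)$$

for all $a$ and all bounded continuous $\phi$. By uniqueness of Laplace transforms, $\xi$ and $N$ are independent. □

### 4.4 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1:** Integrate (4.6) along the segment from $0$ to $t_n$, which lies in $\mathcal A$. Since $|(nI_n)^{1/2}t_n|\lesssim n^{1/6}$, this gives (a).

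For (b) and (c), return to the original scale of $Z$ and put $M_n=(\mathrm{Id}+n^{2/3}I_n)^{-1/2}$. It suffices to treat subsequences on which $M_n\to M$, and $m_n'\to m'$ and $C_n\to C$ uniformly. Let $\Omega$ and $\mathcal T$ correspond to $(m',C)$. Define

$$q(v)=\kappa\{\Omega(Mv)-\Omega(0)\}-\tfrac12(|v|^2-|Mv|^2)\quad\text{if }Mv\in\mathcal T,$$

and $q(v)=-\infty$ otherwise. This function is upper semicontinuous, and finite near $0$.

It is also strictly concave on its domain. In a direction with $Mv\ne v$, the quadratic term is strictly concave. If $Mv=v\neq0$, then $v^TI_nv\to0$, so $v^Tm'\not\equiv0$ by (A.5), and the first term is strictly concave.

We claim that

$$q_n(v):=n^{-1/3}\{p_n(M_nv)-p_n(0)\}\to_pq(v)\tag{4.12}$$

on the dense set where $\min_z\{\psi_0'-(Mv)^Tm'\}\ne0$. If the minimum is positive, then $M_nv$ is regular and (a) applies.

If it is negative, put $t=M_nv$. We still have $|t^TV_i|\lesssim n^{-1/3}$. The proof of Lemma 4.1(i), with $c\ell$ replaced by a constant, shows that $y_i$ is bounded for $i_*\ge c\log n$. Summing over these indices,

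$$p_n(t)-l_n(\beta_0,\psi_0)\le O(\log n)+\sum\epsilon_iy_i-c'\sum y_i^2$$

for some $c'>0$. The first sum is $O(n^{2/3})$, by (4.1) and summation by parts. The second is at least a constant times $n$, because $\psi_t$ drops by a fixed amount between two fixed intervals while $\hat\psi_t$ is nondecreasing. As $p_n(0)\ge l_n(\beta_0,\psi_0)$, (4.12) follows. The same convergence clearly holds with $Q_n$ in place of $p_n$.

Pass to a further subsequence on which (4.12) holds almost surely on a countable dense set. We use two facts from Rockafellar and Wets (1998, 7.17 and 7.29–7.33). For concave functions, convergence on a dense set to an upper semicontinuous concave limit whose domain has interior points implies hypo-convergence. If the limit also has a unique maximizer, then the suprema are eventually attained and all $o(1)$-maximizers converge to it.

In case (b), the sequence $M_n^{-1}t_n^*$ is bounded. By hypo-convergence its cluster points maximize $q$. Thus $q$ has a unique maximizer $v^*$, and $M_n^{-1}t_n^*\to v^*$. All $o(1)$-maximizers of $q_n$ also converge to $v^*$. As $\|M_n\|\le1$, (b) follows.

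In case (c), $M=\mathrm{Id}$ and $q(sa)\to\infty$ as $s\to\infty$, so $\sup q_n\to\infty$. On a compact set, hypo-convergence bounds $\limsup\sup q_n$ by the supremum of $q$ there, which is less than $+\infty$. This proves (c). □

**Proof of Theorem 3.2:** Let $t_n$ be regular and $H=H_n(t_n)$. By (A.5), the matrices $n^{1/6}H^{-1/2}$ and $H^{-1/2}(nI_n)^{1/2}$ are bounded. So $t_n+H^{-1/2}u$ is regular for each fixed $u$. Put

$$\zeta_n=H^{-1/2}\{(nI_n)^{1/2}\xi_n+n^{1/6}N_n(t_n)\}.$$

By Proposition 4.1(ii) and a subsequence argument, $\Gamma_n(t_n)^{-1/2}\zeta_n\to_dN(0,\mathrm{Id})$.

The third derivatives of $Q_n$ are $O(n^{1/3})$ on $\mathcal A$. Integrating (4.6) and using Proposition 4.1(i), we get

$$p_n(t_n+H^{-1/2}u)-p_n(t_n)=u^T\{H^{-1/2}\nabla Q_n(t_n)+\zeta_n\}-\tfrac12|u|^2+o_p(1).\tag{4.13}$$

The left side is concave in $u$. By the convexity lemmas of Hjort and Pollard (1993), (4.13) holds uniformly on compact sets. By the same lemmas, if the vector in braces is tight, every maximizing $u$ equals it up to $o_p(1)$.

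Taking $t_n=t_n^*$, where $\nabla Q_n$ vanishes, proves (a). Note that $\Gamma_n\to\rho\,\mathrm{Id}$ when $n^{2/3}I_n\to0$. Taking $t_n=0$ proves (b); in the divergent case, evaluate (4.13) at $u=\delta_n/|\delta_n|$.

For (c), let $\gamma_j>0$ be the eigenvalues of $\Gamma$, and let $\delta_{(j)}$ be the coordinates of $\delta$ in an eigenbasis. Minus the logarithmic derivative of the Laplace transform of $|N(\delta,\Gamma)|^2$ is

$$\sum_j\Big\{\frac{\gamma_j}{1+2s\gamma_j}+\frac{\delta_{(j)}^2}{(1+2s\gamma_j)^2}\Big\}.$$

Comparing poles, this equals $d/(1+2s)$ only if $\delta=0$ and $\Gamma=\mathrm{Id}$. By (b), applied along subsequences, the $\chi_d^2$ limit therefore holds exactly when $\delta_n\to0$ and $\Gamma_n(0)\to\mathrm{Id}$.

Now $\mathrm{Id}-\Gamma_n=(1-\rho)n^{1/3}H_n^{-1/2}J_nH_n^{-1/2}$, and $\rho<1$. This tends to zero if $n^{2/3}\lambda_{\min}(I_n)\to\infty$. Otherwise, along a subsequence there are unit vectors $a$ with $a^TI_na\lesssim n^{-2/3}$. For these, $a^TJ_na\gtrsim1$ by (A.5), so $\Gamma_n(0)\not\to\mathrm{Id}$. In the first case,

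$$|\delta_n|^2=\{1+o(1)\}\tfrac49\kappa^2n^{-1/3}a_n^TI_n^{-1}a_n,$$

which completes the proof. □

### 4.5 Proof of Theorem 3.3

We use the scale with $C_n\equiv1$. Let $\Lambda_n(t,s)$ be twice the decrease in $p_n(t)$ caused by imposing $\psi(z_0)=\theta$, where $\theta=\psi_t(z_0)+sn^{-1/3}$. It is nonnegative and convex in $s$, and

$$\mathrm{lrtmu}_n(x_n,z_0)=\inf_t\{\mathrm{lrtbeta}_n(\beta_0+t)+\Lambda_n(t,-n^{1/3}v_n^Tt)\}.\tag{4.14}$$

We compute $\Lambda_n$ one level at a time, a classical device in order restricted estimation (see Polonik, 1998). With $\beta=\beta_0+t$, put

$$\Theta_a(z)=\sum_{Z_i>z}\{\Delta_i-h(\beta^TX_i+a)\}.$$

If $z_a$ is the point where $\psi$ crosses the level $a$, then

$$l_n(\beta,\psi)-l_n(\beta,\theta)=\int\{\Theta_a(z_a)-1(a<\theta)\Theta_a(0)\}\,da.$$

The constraint says that $(z_a-z_0)(a-\theta)\ge0$. For $z<z'$, the difference $\Theta_a(z)-\Theta_a(z')$ is nonincreasing in $a$. Hence the maximizers at different levels can be chosen in increasing order, with or without the constraint. It follows that

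$$\Lambda_n(t,s)=2\int\Big\{\max_z\Theta_a(z)-\max_{(z-z_0)(a-\theta)\ge0}\Theta_a(z)\Big\}da.\tag{4.15}$$

Let $H=H_n(t_n^*)$ and $t=t_n^*+H^{-1/2}u$, with $u$ and $s$ bounded. The integrand vanishes unless $a$ lies between $\theta$ and $\hat\psi_t(z_0)$. By Lemma 4.1, we may restrict to $|a-\psi_t(z_0)|\le c_2\ell$. For such $a$, and $\delta=|z-z_0|\ge\ell$, (4.1) and (4.2) give

$$\Theta_a(z)-\Theta_a(z_0)\le-n\delta^2/c+cn\ell\delta.$$

Both maxima are thus attained within $c_3\ell$ of $z_0$.

Write $a=\psi_t(z_0)+\alpha n^{-1/3}$, $z=z_0+vn^{-1/3}$ and $\sigma=\psi_{t_n^*}'(z_0)$. Recenter $W$ at $n^{1/3}z_0$. The expansion used in Step 2, the coupling (4.11) and the bound $|t-t_n^*|\lesssim n^{-1/6}$ give, uniformly in these windows,

$$\Theta_a(z)-\Theta_a(z_0)=n^{1/3}\{\alpha v-Y_\sigma(v)\}+O_p(n^{1/6}\log n).$$

The error is integrated over a range of length $O(\ell)$, so it contributes $o_p(1)$. For $c_3$ large, the same localization holds for the Brownian expression with probability tending to one. Uniformly for bounded $u$ and $s$, therefore, $\Lambda_n(t,s)=\mathbb D_n(s)+o_p(1)$, where

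$$\mathbb D_n(s)=2\int\Big[\max_v\{\alpha v-Y_\sigma(v)\}-\max_{v(\alpha-s)\ge0}\{\alpha v-Y_\sigma(v)\}\Big]d\alpha.$$

This process is continuous and tends to infinity with $|s|$. Its law depends on $n$ only through a rescaling of $s$ by a factor bounded away from zero and infinity.

At $s=0$, the two maximizers are the points where $g$ and $g^0$ cross the level $\alpha$. Integrating over $\alpha$ gives

$$\mathbb D_n(0)=2\int(g-g^0)\,dY_\sigma-\int\{g^2-(g^0)^2\}.$$

Each nonzero value of $g$ or $g^0$ is the average slope of $Y_\sigma$ over the corresponding piece. So the right side equals $\int\{g^2-(g^0)^2\}$, which has the law of $\mathbb D$.

Now consider (4.14). By (4.13) and concavity, for large $R$ the first term is at least $R^2/4$ on $\{|u|\ge R\}$, with limiting probability close to one.

In case (a), the second argument of $\Lambda_n$ tends to zero uniformly on $\{|u|\le R\}$. The second term there is $\mathbb D_n(0)+o_p(1)$, while the first is nonnegative and vanishes at the MLE. Letting $R\to\infty$ proves (a).

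In case (b), that argument tends to infinity in absolute value, uniformly on $\{|u|\le R\}$. By convexity in $s$ and the growth of $\mathbb D_n$, the second term diverges uniformly there. Letting $R\to\infty$ proves (b). □

### 4.6 Proof of Theorem 3.4

We work on $\mathcal E_n$, at $t=0$, in the original scale. Detrending is linear, so $\tilde X_i=\tilde m(Z_i)+I_n^{1/2}\tilde U_i$, where $\tilde m$ and $\tilde U$ are the detrended versions of $m_n$ and $U$. Blocks of infinite level have $r_i=\hat w_i=0$ and play no part.

A weighted least squares slope is a convex combination of divided differences. Since blocks have length $O(\ell)$, we have $|\tilde m'|\lesssim\ell$ and $|\tilde m|\lesssim\ell^2$ on each block. By (2.1), summation by parts and Lemma 4.1(iii),

$$\Big|\sum_i\tilde m(Z_i)r_i\Big|\lesssim\ell\int R_0\lesssim\log n,\qquad\sum_i\hat w_i|\tilde m(Z_i)|^2\lesssim n\ell^4\to0.\tag{4.16}$$

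Put $\bar U_i=U_i-\tilde U_i$. We claim that each block of finite level satisfies

$$\Big|\sum_B\bar U_ir_i\Big|+\sum_B\hat w_i|\bar U_i|^2\lesssim(\log n)^2.\tag{4.17}$$

Within a block the fitted linear predictors differ by a bounded amount, so the weights have bounded ratios. Hence $\sum_B|\bar U_i|^2\lesssim N_B$. This proves (4.17) when $N_B\le(\log n)^2$.

On a larger block, Lemma 4.1(ii) gives

$$|\hat w_i-w_i|+|r_i-\epsilon_i|\lesssim(\log n/N_B)^{1/2}.$$

Let $\phi_1,\phi_2$ be a $\hat w$-orthonormal basis of the affine functions on $B$. By (4.2), the block has length $O(N_B/n)$, and its first and last thirds are separated by a distance of that order. Thus $|\phi_k|\lesssim N_B^{-1/2}$ on $B$. By (4.1) and summation by parts, both $\sum_B\hat w_iU_i\phi_k(Z_i)$ and $\sum_Br_i\phi_k(Z_i)$ are $O((\log n)^{1/2})$. Expanding $\bar U$ in this basis proves (4.17).

By Lemma 4.1(iv), the sum of (4.17) over all blocks is $o_p(n^{1/2})$. Also $\sum_i|\hat w_i-w_i|=o(n)$ by Lemma 4.1(i), and $\Pi_n=\mathrm{Id}$. With (4.8), we obtain

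$$n^{-1/2}\sum_i\tilde U_ir_i=\xi_n+o_p(1),\qquad n^{-1}\sum_i\hat w_i\tilde U_i\tilde U_i^T\to_p\mathrm{Id}.$$

Since $\|(nI_n)^{-1/2}\|=o(1/\log n)$, the terms in (4.16) vanish after standardization. So do the cross terms, by the Cauchy–Schwarz inequality. Hence $\mathrm{sc}_n(\beta_0)=|\xi_n|^2+o_p(1)$, and $\xi_n\to_dN(0,\mathrm{Id})$. □
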